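# How Much Must Be Memorized to Learn from Class-Dependent Noise? Exact Limits for Typical and Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can classify inputs that have no usable signal by memorizing class-dependent noise. Recent work attributes the poor long-tail accuracy of DP-SGD to the suppression of this memorization. That work bounds the error of one algorithm from above, and leaves open whether another learner could be accurate while memorizing less. We determine the optimal trade-off over all learners for Gaussian noise with random rank-$r$ covariances. With two classes, $n=o(r)$ examples and $\kappa r$ nats of memorization, the least test error converges to the Bayes error between $\mathcal N(0,1)$ and $\mathcal N(0,e^{2\kappa})$. Storing one noisy example is optimal, and further examples do not help. We also bound the optimal long-tail error, exactly for budgets up to $r$ bits. Error $\beta$ costs about $r\log(1/\beta)$ nats on typical data but only about $\frac r2\log\log(1/\beta)$ on the tail. For arbitrary class sizes we find the sharp leading term at small error. The main tool is a sharp large deviation bound for random sections of the sphere.

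## 1 Introduction

Memorizing training data can be necessary for accuracy on long-tailed distributions (Feldman, 2020; Brown et al., 2021). Xu and Chen (2025) identified a mechanism for this in two-layer networks. If the noise in an input has a class-dependent covariance, neurons that memorize training noise also respond to fresh noise from the same class.

This mechanism conflicts with privacy. Zhang et al. (2026) analyze DP-SGD (Abadi et al., 2016) in the same model. They bound the test error along two pathways, one through the signal and one through memorized noise. They conclude that privacy mainly damages the second, on which their long-tailed points rely.

Their test error bounds are upper bounds for a fixed architecture and optimizer. They do not say how much memorization the noise pathway requires. Existing lower bounds even suggest that more data should remove the problem: for Gaussian clusters that differ in their means, the required memorization falls like $1/n$ (Feldman, Kornowski and Lyu, 2025).

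We show that class-dependent noise behaves differently, and we determine how far any change of algorithm can improve the trade-off. The idea is that a classifier performs at chance on noise whose latent vector is orthogonal to those of the training set. An accurate classifier therefore makes one section of the latent sphere very atypical. We compute exactly how much information this takes.

Our contributions are the following.

- **The Exact Trade-off on Typical Data.** We find the limiting optimal error at every memorization budget. It is the same for one example per class as for any $o(r)$ examples.
- **The Trade-off on Long-Tailed Data.** The tail defined by Zhang et al. needs exponentially less memorization per latent dimension than typical data.
- **The Role of Class Sizes.** To leading order, a class with $n_k$ examples costs $(r-n_k)_+\log(1/\beta)$ nats, except that the rarest class is free.
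- **A Sharp Sampling Theorem.** Among subsets of the sphere of a given measure, equatorial bands are the most likely, on the exponential scale, to be overrepresented on a random subspace of codimension $o(r)$.

## 2 Related Work

**Feature Learning and Privacy.** The data model is due to Xu and Chen (2025), and we use the form of their tail definition given by Zhang et al. (2026). Xu and Chen (2026) study fairness and robustness under DP-SGD. These works concern specific networks trained by gradient methods.

**Lower Bounds on Memorization.** We use the measure of Brown et al. (2021), whose bounds concern subpopulations seen once. The preprint arXiv:2612.50215 also treats singleton classes, with Gaussian centers. Feldman, Kornowski and Lyu (2025) obtain trade-offs of order $d/n$ and $d/2^{2n}$, tight up to logarithms, for three cluster problems. Feldman, Lyu and Talwar (2026) obtain bounds tight up to constants for estimation. Their problems include rank-one PCA, which needs $\Omega(d)$ samples, whereas ours is learnable from one example per class. These three papers use strong data processing inequalities, and our argument is geometric.

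**Random Sections of the Sphere.** Klartag and Regev (2011) show that a random equator samples a set well except with exponentially small probability, with an unspecified constant in the exponent. We borrow their use of hypercontractivity and their iteration over hyperplanes. The inequality of Busemann and Straus (1960) and Grinberg (1991) gives an explicit exponent, which is not sharp for sets of fixed measure. The tilting in Lemma 4 is in the spirit of mean-field decompositions (Eldan, 2020).

## 3 Problem Setup

**Notations.** Logarithms are natural. The variable $G$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $G_L$ is $G$ conditioned on $G\ge L$. We write $\chi_m$ for an independent chi variable with $m$ degrees of freedom. The standard Gaussian measure on $\mathbb R^r$ is $\gamma$. The uniform probability measures on $\mathbb S^{r-1}$ and on its intersection with a subspace $H$ are $\sigma$ and $\sigma_H$. Integrals are written $\sigma f$. For $a\in(0,1)$ put
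$$s(a)=\Phi^{-1}\Big(\frac{1+a}2\Big),\qquad \psi(a)=\log s(a).$$

**Definition 1 (Data Generation Model).** Let $d>r$, and let $A_1,\dots,A_K\in\mathbb R^{d\times r}$ have independent $\mathcal N(0,1/d)$ entries. A noise patch of class $k$ is $\xi=A_k\zeta$ with $\zeta\sim\gamma$. The training set $S$ contains $n_k\ge1$ independent patches of class $k$, which form the columns of $X_k=A_kZ_k$. Write $A=(A_k)_k$ and $n=\sum_kn_k$.

This is the model of Zhang et al. with the signal set to zero, which isolates the noise pathway. Their proof of the long-tail bound likewise discards the signal's contribution to the correct output.

**Definition 2 (Memorization; Brown et al., 2021).** A learner is any randomized measurable map from $S$ to a model $M$, which predicts a label $M(\xi)\in[K]$. Its memorization is the conditional mutual information
$$\operatorname{mem}=I(M;S\mid A).$$
Information about the population $A$ is not counted.

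**Definition 3 (Test Errors).** The error on class $k$ is $\mathcal L_{\mathcal D_k}=\mathbb P_\zeta[M(A_k\zeta)\ne k]$. Given a reference neuron $w_k=w_k(S)\in\mathbb R^d$, the $L$-long-tail error $\mathcal L_{\mathcal T_k}$ is the same probability conditioned on
$$\langle w_k,A_k\zeta\rangle\ge L\|A_k^\top w_k\|.$$

Zhang et al. take $w_k$ from a non-private training run. For $K=2$, let $\mathcal L^*_{\mathcal D}(\kappa)$ be the infimum of $\frac12\mathbb E[\mathcal L_{\mathcal D_1}+\mathcal L_{\mathcal D_2}]$ over learners with $\operatorname{mem}\le\kappa r$. Define $\mathcal L^*_{\mathcal T}(\kappa)$ in the same way.

## 4 Main Results

The first two theorems concern the following regime.

**Condition 1.** $K=2$, $r\to\infty$, $n/r\to0$ and $r/d\to0$.

The trace condition of Zhang et al. requires $n=O(\sqrt r)$ here, so our range of $n$ contains theirs. For balanced classes their noise correlation ratio is about $\sqrt{d/r}$, so $r/d\to0$ says that this ratio is large.

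**Theorem 1 (Typical Data).** *Under Condition 1, for every $\kappa>0$,*
$$\mathcal L^*_{\mathcal D}(\kappa)\longrightarrow\alpha(\kappa):=\frac12-\max_{t>0}\big[\Phi(e^\kappa t)-\Phi(t)\big].$$
*The limit is attained by learners that store one training example plus Gaussian noise.*

**Remark 1.** The maximum is at $t^2=2\kappa/(e^{2\kappa}-1)$. Hence $\frac12-\alpha(\kappa)\sim\kappa/\sqrt{2\pi e}$ as $\kappa\to0$, and $\alpha(\kappa)\sim\sqrt{\kappa/\pi}\,e^{-\kappa}$ as $\kappa\to\infty$. Nothing is gained by using more examples, storing more vectors, or dividing the budget between the classes.

For the tail, we assume that the reference neuron responds to its class through memorized noise. Some such assumption is needed, since tails defined by fixed known vectors can be recognized without data.

**Assumption 1.** There are unit vectors $x_k=x_k(S)$ in the column span of $X_k$ such that, after a positive rescaling of $w_k$, $\|A_k^\top(w_k-x_k)\|\to0$ in probability.

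A neuron trained by gradient descent has the form $w^{(0)}+X_k\theta+X_j\theta'$ with $j\ne k$. Under Condition 1, the assumption holds whenever $\|A_k^\top w^{(0)}\|=o(\|X_k\theta\|)$ and $\|X_j\theta'\|=O(\|X_k\theta\|)$.

**Theorem 2 (Long-Tailed Data).** *Let*
$$D(\kappa)=\begin{cases}\sqrt{e^\kappa-1},&\kappa\le\log2,\\ e^\kappa/2,&\kappa\ge\log 2.\end{cases}$$
*Under Condition 1 and Assumption 1, for fixed $L\ge2$ and $\kappa>0$,*
$$\mathbb E\,\Phi(-G_LD(\kappa))-o(1)\ \le\ \mathcal L^*_{\mathcal T}(\kappa)\ \le\ \Phi(-LD(\kappa))+o(1).$$
*If $\kappa\le\log2$, then $\mathcal L^*_{\mathcal T}(\kappa)\to\mathbb E\,\Phi(-G_LD(\kappa))$.*

**Remark 2 (The Tail Needs Less Memorization).** Since $\mathbb EG_L\le L+1/L$, Jensen's inequality shows that the lower bound is at least $\Phi(-(L+1/L)D(\kappa))-o(1)$. The budget needed for limiting error $\beta\to0$ is therefore
$$\kappa=(1+o(1))\log\tfrac1\beta\ \text{ on typical data},\qquad \kappa=\tfrac12\log\log\tfrac1\beta+O_L(1)\ \text{ on the tail}.$$
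Zhang et al. compare typical points classified by their signal with tail points classified by their noise. When both are classified by their noise, the tail is much the easier of the two.

The next result is non-asymptotic and allows arbitrary class sizes.

**Theorem 3 (Class Sizes).** *Let $K\ge2$, $n_1\le\dots\le n_K$, $N=\sum_{k\ge2}(r-n_k)_+$ and $0<\beta\le1/3$. Every learner with $\mathbb E\mathcal L_{\mathcal D_k}\le\beta$ for all $k$ satisfies*
$$\operatorname{mem}\ge(N-4K)\log\tfrac1\beta-3Kr.$$
*For all $d\ge d_0(r,K,\beta)$, some such learner satisfies*
$$\operatorname{mem}\le N\big(\log\tfrac1\beta+2\log\log\tfrac1\beta+C_K\big),$$
*where $C_K$ depends only on $K$.*

**Remark 3.** The leading cost of a class decreases linearly in its size and vanishes at $n_k=r$. The rarest class costs nothing because it can serve as the default prediction.

A standard information bound (compare Bun and Steinke, 2016) transfers these limits to private training.

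**Corollary 1 (DP-SGD).** *Run $T$ steps of DP-SGD on any architecture and loss. Use clipping threshold $C_0$, data-independent initialization and batches of size $B$, and add $\mathcal N(0,\sigma_n^2I)$ to each averaged gradient. Then*
$$\operatorname{mem}\le \frac{TC_0^2}{2B\sigma_n^2}.$$
*If this is at most $\kappa r$, the lower bounds of Theorems 1 and 2 apply.*

**Remark 4 (Privacy-Utility Trade-off).** With the calibration $\sigma_n\asymp C_0\sqrt{T\log(1/\delta)}/(n\epsilon)$ and $B\asymp n$ of Zhang et al., the budget is $\kappa\asymp n\epsilon^2/(r\log(1/\delta))$. Under the hypotheses above, and for fixed $\epsilon$ and $L$, no width, depth or learning rate gives a constant advantage over guessing.

The exact constants in Theorems 1 and 2 come from the following geometric result.

**Theorem 4 (Random Sections).** *Fix $0<a<b<1$. Let $H\subset\mathbb R^r$ be a uniformly random subspace of codimension $n$, where $1\le n=o(r)$. Then*
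$$\sup_{U\subset\mathbb S^{r-1}:\ \sigma(U)\le a}\mathbb P[\sigma_H(U)\ge b]=\left(\frac{s(a)}{s(b)}\right)^{r+o(r)},$$
*where $U$ ranges over Borel sets. Equatorial bands attain this rate.*

**Remark 5 (Compared with Prior Work).** The Busemann–Straus–Grinberg inequality gives $(a/b)^{r+o(r)}$. This is exponentially weaker, because $s$ is strictly convex and $s(0)=0$.

## 5 Numerical Illustration

We ran no experiments. The table evaluates the formulas of Theorem 1, Theorem 2 and Remark 2.

| $\kappa$ | Optimal error, typical data | Bounds on optimal tail error, $L=3$ |
|---|---|---|
| $0.1$ | $0.476$ | $0.139$ to $0.166$ |
| $\log 2$ | $0.339$ | $4.2\times10^{-4}$ to $1.4\times10^{-3}$ |
| $1$ | $0.276$ | $2.9\times10^{-6}$ to $2.3\times10^{-5}$ |

An error of 1% requires about $4.9r$ nats on typical data and at most $0.48r$ nats on this tail.

## 6 Conclusion

Learning from class-dependent noise has an exact memorization cost, which neither a better algorithm nor $o(r)$ further examples can reduce. The cost is far higher on typical points than on the long tail. Our results assume Gaussian noise with random low-rank covariances. The exact tail curve for $\kappa>\log2$ remains open, as does the exact curve at fixed error when $n$ is proportional to $r$.

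## Appendix A. Key Lemmas

All sets and functions are Borel. For $F:\mathbb R^r\to[0,1]$, define $F^\circ(x)=\mathbb EF(\chi_rx)$ on the sphere, so that $\sigma F^\circ=\gamma F$.

### A.1 From Learners to Sections

Let $F_k(\zeta)=\mathbf 1[M(A_k\zeta)\ne k]$, so that $\mathcal L_{\mathcal D_k}=\sigma F_k^\circ$. If $n_k<r$, let $H_k$ be the orthogonal complement of the columns of $Z_k$, and put $b_k=\sigma_{H_k}F_k^\circ$. For every $k$, with an independent $g\sim\mathcal N(0,I_d)$, put
$$\bar b_k=\mathbb P\big[M(\chi_rg/\sqrt d)\ne k\mid M\big],\qquad\text{so that}\quad\sum_k(1-\bar b_k)=1.$$

**Lemma 1.** *Let $k$ range over the classes with $n_k<r$.*

*(a) $\mathbb E(b_k-\bar b_k)^2\le\frac1{4(r-n_k)}$.*

*(b) Let $Y_k(M,A,H)$ be bounded. Suppose that $\mathbb E_He^{Y_k}\le e^c$ for each fixed $(M,A)$, where $H$ is uniform of codimension $n_k$. Then*
$$\sum_k\big(\mathbb EY_k(M,A,H_k)-c\big)\le\operatorname{mem}.$$

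*Proof.* (a) Condition on all the $Z_j$, on $S$ and on $M$. The training set does not involve the restriction of $A_k$ to $H_k$. In an orthonormal basis of $H_k$, the restriction of $\sqrt dA_k$ is therefore still a standard Gaussian matrix $\Gamma$.

Let $\Theta$ be the even part of $g\mapsto\mathbb P_{\chi_r}[M(\chi_rg/\sqrt d)\ne k]$. Then $b_k$ is the average of $\Theta(\Gamma y)$ over unit vectors $y\in\mathbb R^{r-n_k}$, and its mean is $\bar b_k$. Since $\Theta$ has no Hermite component of degree one,
$$\operatorname{Cov}(\Theta(\Gamma y),\Theta(\Gamma y'))\le\langle y,y'\rangle^2\operatorname{Var}\Theta\le\langle y,y'\rangle^2/4.$$
Average over $y$ and $y'$.

(b) Given $A$, the $H_k$ are independent and uniform, and $M$ depends on them only through $S$. Hence $\sum_kI(M;H_k\mid A)\le\operatorname{mem}$. The Donsker–Varadhan inequality gives $\mathbb EY_k-c\le I(M;H_k\mid A)$. ∎

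### A.2 Scalar Inequalities

The function $\psi^{-1}$ is the distribution function of $\log|G|$. Put $J=1/\psi'=2s\varphi(s)$. Then
$$J'=1-s^2,\qquad J(0+)=J(1-)=0,\qquad J(a)\le\min\{a,2\varphi(1)\}.$$

**Lemma 2.** *The function $\alpha$ is continuous, decreasing and convex. If $e_1,e_2,b_1,b_2\in(0,1)$ and $b_1+b_2=1$, then*
$$\tfrac12(e_1+e_2)\ge\alpha(c),\qquad\text{where } c=\sum_k[\psi(b_k)-\psi(e_k)]_+.$$

*Proof.* The quantity $1-2\alpha(c)$ is the largest probability that $\log|G|$ lies in an interval of length $c$. The density of $\log|G|$ is unimodal, so this is the integral over $[0,c]$ of its decreasing rearrangement. The first claim follows.

The function $J(1-b)-J(b)$ vanishes at $0$ and $1/2$. Its derivative $s(b)^2+s(1-b)^2-2$ decreases on $(0,1/2]$, because $s^2$ is convex. The function is thus nonnegative there. It follows that $\psi(b)+\psi(1-b)$ increases on $(0,1/2]$ and decreases on $[1/2,1)$.

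We may assume $e_1+e_2<1$. Moving $b_1$ into $[e_1,1-e_2]$ does not increase $c$. On that interval $c$ is smallest at an endpoint, by the previous paragraph. By symmetry, take the endpoint to be $b_1=1-e_2$. Then $c\ge\psi(1-e_2)-\psi(e_1)$, which gives $1-e_2-e_1\le1-2\alpha(c)$. ∎

For $\ell\ge2$ define
$$c^0_\ell(e,b')=\tfrac12\log\Big(1+\frac{[\Phi^{-1}(b')-\Phi^{-1}(e)]_+^2}{\ell^2}\Big),$$
$$c_\ell(e,b)=\inf_{0<b'<1}\big\{c_\ell^0(e,b')+[\psi(b)-\psi(b')]_+\big\}.$$
The function $c_\ell$ is Lipschitz in $(\Phi^{-1}(e),\psi(b))$, since it is an infimum of uniformly Lipschitz functions.

The identity $(1+\mu_1^2)(1+\mu_2^2)=(\mu_1+\mu_2)^2+(1-\mu_1\mu_2)^2$ shows that
$$D(\kappa)=\max\Big\{\frac{\mu_1+\mu_2}2:\ \mu_k\ge0,\ \sum_k\tfrac12\log(1+\mu_k^2)\le\kappa\Big\}.\tag{1}$$
The maximum has $\mu_1=\mu_2$ when $\kappa\le\log2$, and $\mu_1\mu_2=1$ otherwise.

**Lemma 3.** *Let $\ell\ge2$. The function $\kappa\mapsto\Phi(-\ell D(\kappa))$ is continuous, decreasing and convex. For $e_k,b_k$ as in Lemma 2,*
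$$\tfrac12(e_1+e_2)\ge\Phi\Big(-\ell D\big(c_\ell(e_1,b_1)+c_\ell(e_2,b_2)\big)\Big).$$

*Proof.* We have $D'=(D+1/D)/2$ when $D\le1$, and $D'=D$ when $D\ge1$. Thus $D'\ge1$ and $D'\varphi(\ell D)$ is decreasing, which gives the first claim.

Put $x_k=\Phi^{-1}(e_k)$ and $y_k=\Phi^{-1}(b_k)$, so that $y_1+y_2=0$. In the infimum defining $c_\ell$ it suffices to take $b_k'=\Phi(x_k+\mu_k\ell)$ with $\mu_k\ge0$. Fix such choices and let
$$c_k=[\psi(b_k)-\psi(b'_k)]_+,\qquad\kappa_0=\sum_k\tfrac12\log(1+\mu_k^2),\qquad\kappa=\kappa_0+c_1+c_2.$$
We must show that $e_1+e_2\ge2\Phi(-\ell D(\kappa))$.

*Case 1: $\ell D(\kappa)\le1$.* Let $I_k=[x_k,\min\{x_k+\mu_k\ell,y_k\}]$, which may be empty. Since $J\le2\varphi(1)$,
$$b_k-e_k\le\mathbb P[G\in I_k]+2\varphi(1)c_k.$$
The intervals $I_1$ and $-I_2$ lie on opposite sides of $y_1$. By (1), their total length is at most $2\ell D(\kappa_0)$. Therefore
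$$1-e_1-e_2\le2\Phi(\ell D(\kappa_0))-1+2\varphi(1)(\kappa-\kappa_0)\le2\Phi(\ell D(\kappa))-1.$$
The last step uses $\ell D'\varphi(\ell D)\ge\varphi(1)$ on $(0,\kappa]$.

*Case 2: $\ell D(\kappa)>1$.* Since $2\Phi(-1)<1/2$, we may assume $x_1,x_2<0$. We first check that $V(t)=J(\Phi(t))/\varphi(t)$ satisfies
$$V(t)^2\le t_+^2+8.$$
For $t\le-1$ we have $V\le\Phi(t)/\varphi(t)\le1$, and for $|t|\le1$ we have $V\le2$. For $t\ge1$, let $u=s(\Phi(t))$, so that $\Phi(-u)=\Phi(-t)/2$. On $(0,\infty)$ the Mills ratio $R(x)=\Phi(-x)/\varphi(x)$ decreases and $xR(x)$ increases. Hence $u^2\le t^2+2\log2$, and
$$V(t)=\frac{u^2}t\cdot\frac{tR(t)}{uR(u)}\le t+\frac{2\log2}t.$$
This proves the bound on $V$.

It follows that $V(x_k+\mu\ell)\le\ell(\mu+1/\mu)$ for $\mu>0$. Equivalently, the function
$$\mu\mapsto\psi(\Phi(x_k+\mu\ell))-\tfrac12\log(1+\mu^2)$$
is nondecreasing. Define $\mu_k'\ge\mu_k$ by $1+\mu_k'^2=e^{2c_k}(1+\mu_k^2)$. The monotonicity gives $y_k\le x_k+\mu'_k\ell$. Summing and applying (1) gives $x_1+x_2\ge-2\ell D(\kappa)$. Convexity of $\Phi$ on $(-\infty,0]$ completes the proof. ∎

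### A.3 Gaussian Structure in Large Sets

For $\|h\|\le1$ let $\gamma_{h,\ell}=\mathcal N(\ell h,I-hh^\top)$. When $h$ is a unit vector, this is $\gamma$ conditioned on $\langle h,\zeta\rangle=\ell$.

**Lemma 4.** *Fix $\kappa\ge0$. Suppose that $U=U_r\subset\mathbb S^{r-1}$ satisfies $\sigma(U)\ge e^{-\kappa r}$ along a sequence $r\to\infty$. There are probability measures $Q=Q_r$ on $U$ and vectors $h=h_r$ such that $\limsup\|h\|^2\le1-e^{-2\kappa}$ and, for every fixed $\ell\in\mathbb R$,*
$$d_{\rm TV}\big(\mathbb E_{v\sim Q}\gamma_{v,\ell},\ \gamma_{h,\ell}\big)\to0.$$

*Proof.* The smooth function
$$h\mapsto\log\int_Ue^{\sqrt r\langle h,v\rangle}d\sigma(v)-\frac{\sqrt r}2\|h\|^2$$
tends to $-\infty$ at infinity. Let $h$ be a maximizer, and let $dQ\propto e^{\sqrt r\langle h,v\rangle}\mathbf 1_U\,d\sigma$. The first- and second-order conditions give
$$\mathbb E_Qv=h,\qquad\operatorname{Cov}_Q(v)\preceq I/\sqrt r.$$
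In particular $\|h\|<1$ and $dQ/d\sigma\le e^{\kappa r+2\sqrt r}$. For independent $v,v'\sim Q$, both $\langle v,h\rangle$ and $\langle v,v'\rangle$ equal $\|h\|^2+o(1)$ in probability.

For a unit vector $u$, the variable $1-\langle u,v\rangle^2$ has law $\operatorname{Beta}(\frac{r-1}2,\frac12)$ under $\sigma$. This law gives mass at most $t^{r-1}$ to $[0,t^2]$. Thus
$$Q[1-\langle u,v\rangle^2\le t^2]\le e^{\kappa r+2\sqrt r}\,t^{r-1}.\tag{2}$$
Taking $u$ parallel to $h$ and any $t<e^{-\kappa}$ proves the bound on $\|h\|$. Inequality (2) also shows that $\mathbb E(1-\langle v,v'\rangle^2)^{-1}$ stays bounded as $r\to\infty$.

Let $P_j$ be the orthonormal Hermite polynomials. For $\|x\|<1$, Mehler's formula gives
$$\frac{d\gamma_{x,\ell}}{d\gamma}(\zeta)=\sum_j\|x\|^jP_j(\ell)\,P_j\big(\langle x,\zeta\rangle/\|x\|\big).$$
The $L^2(\gamma)$ inner product of two such densities is therefore $\mathcal K(\langle x,x'\rangle)$, where
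$$\mathcal K(\rho)=\sum_j\rho^jP_j(\ell)^2=\frac{e^{\ell^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}}\le\frac{e^{\ell^2/2}}{\sqrt{1-\rho^2}}.$$
For $0<\theta<1$, bound the $L^1$ distance between the densities of $\mathbb E_Q\gamma_{\theta v,\ell}$ and $\gamma_{\theta h,\ell}$ by their $L^2$ distance, and let $\theta\uparrow1$. Weak lower semicontinuity of total variation and dominated convergence give
$$4d_{\rm TV}(\mathbb E_Q\gamma_{v,\ell},\gamma_{h,\ell})^2\le\mathbb E\mathcal K(\langle v,v'\rangle)-2\mathbb E\mathcal K(\langle v,h\rangle)+\mathcal K(\|h\|^2).$$
The first integrand is bounded in $L^2$. The second is bounded because $\limsup\|h\|<1$. Both expectations thus equal $\mathcal K(\|h\|^2)+o(1)$. ∎

### A.4 The Optimal Learners

**Lemma 5.** *Assume Condition 1. Let $x_k=x_k(S)$ lie in the span of $X_k$, with $\mathbb E[\|x_k\|^2\mid A]\le1$ and $\|x_k\|\to1$ in probability. Write $x_k=A_ky_k$. For fixed $\mu_1,\mu_2\ge0$ and an independent $g\sim\mathcal N(0,I_d)$, put*
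$$w=\sqrt r(\mu_1x_1-\mu_2x_2)+g.$$
*Then $I(w;S\mid A)\le\frac r2\sum_k\log(1+\mu_k^2)+o(r)$. Moreover, in probability,*
$$A_k^\top w/\sqrt r=(-1)^{k+1}\mu_ky_k+g_k+o(1),$$
*where $\|y_k\|\to1$, $\|g_k\|\to1$ and $\langle y_k,g_k\rangle\to0$.*

*Proof.* Since $r/d\to0$, all singular values of the Gaussian matrix $[A_1,A_2]$ tend to $1$ in probability. This gives the second claim, with $g_k=A_k^\top g/\sqrt r$.

Let the columns of $O_k$ be an orthonormal basis of the range of $A_k$, and put $O=[O_1,O_2]$. Then $\omega=\|O\|_{\rm op}^2$ is at most $2$ and tends to $1$ in probability. Given $A$, the second moment matrix of $w-g$ is $O\Sigma O^\top$, where the diagonal blocks of $\Sigma$ satisfy $\operatorname{Tr}\Sigma_{kk}\le r\mu_k^2$. The Gaussian maximum entropy bound, Fischer's determinant inequality and the AM–GM inequality give
$$I(w;S\mid A)\le\tfrac12\mathbb E\log\det(I+\omega\Sigma)\le\tfrac r2\sum_k\mathbb E\log(1+\omega\mu_k^2).\qquad∎$$

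## Appendix B. Random Section Analysis

Fix $\tau\in(0,1/2)$ throughout this appendix.

### B.1 One Equator

**Lemma 6.** *For each $\eta\in(0,1)$ there is $C=C(\tau,\eta)$ such that, for $r\ge C$, $f:\mathbb S^{r-1}\to[\tau,1-\tau]$ and $t>0$,*
$$\sigma\{v:\psi(\sigma_{v^\perp}f)-\psi(\sigma f)\ge t\}\le Ce^{-(1-\eta)rt}.$$

*Proof.* Call the set $U$. We may assume it has positive measure $e^{-\lambda}$. Put $a=\sigma f$. We treat $t\le t_0$ and $t>t_0$ separately, where $t_0\le1/200$ is chosen below.

*Small $t$.* We may assume $\lambda\le rt$. For large $r$, the integer $m=\lceil\lambda\rceil+2$ then satisfies $m\le2t_0r\le r/100$. Let $q=\mathbf 1_U/\sigma(U)$, and let subscripts denote components in spherical harmonics. We use two standard facts (see Klartag and Regev, 2011, Section 5).

- The operator $\mathcal Rf(v)=\sigma_{v^\perp}f$ annihilates odd degrees. It multiplies degree $2j$ by $\rho_j=(-1)^j\prod_{i=1}^j\frac{2i-1}{r+2i-3}$. In particular, $|\rho_j|$ decreases in $j$ and $|\rho_j|\le(2j/r)^j$.
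- A harmonic $Y$ of degree $i$ satisfies $\|Y\|_p\le(p-1)^{i(i+r-2)/(2r-2)}\|Y\|_2$ for $p\ge2$.

For $2\le j\le m$, take $p=1+m/j$. Hölder's inequality gives $\|q_{2j}\|_2^2\le e^{\lambda/p}\|q_{2j}\|_p$, so
$$\|q_{2j}\|_2\le e^j(m/j)^{j+2j^2/r}\le(3m/j)^j.$$
Degree $2j$ therefore contributes at most $(6m/r)^j$ to $\langle\mathcal Rf,q\rangle$. The degrees above $2m$ together contribute at most $|\rho_m|\,\|q\|_2\le(6m/r)^m$. Consequently
$$\langle\mathcal Rf,q\rangle-a\le\rho_1\langle f_2,q\rangle+108m^2/r^2.\tag{3}$$

The reproducing kernel in degree two is $\frac{r+2}2(r\langle x,v\rangle^2-1)$. Hence
$$\rho_1f_2(v)=\frac{r+2}{2(r-1)}\,v^\top\Gamma v,\qquad\Gamma=\int f(x)(I-rxx^\top)\,d\sigma(x).$$
Here $\operatorname{Tr}\Gamma=0$ and $\|\Gamma\|_F^2\le2\|f_2\|_2^2\le1$. For a unit vector $u$, writing $s=s(a)$,
$$u^\top\Gamma u\le(1-s^2)a+\int\big(s^2-r\langle x,u\rangle^2\big)_+d\sigma(x)=:\bar J.$$
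Since $\sqrt r\langle x,u\rangle$ converges in law to $G$, we have $\bar J=J(a)+o(1)$, uniformly in $a\in[\tau,1-\tau]$.

We now use the moment bound of Laurent and Massart (2000). For $0<\theta<1/(2\bar J)$, Jensen's inequality in the radius of $\zeta\sim\gamma$ gives
$$\log\int e^{\theta rv^\top\Gamma v}d\sigma\le\log\mathbb Ee^{\theta\zeta^\top\Gamma\zeta}=-\tfrac12\log\det(I-2\theta\Gamma)\le\frac{\theta^2}{1-2\theta\bar J}.$$
Since $q\le e^m$, Jensen's inequality also gives
$$\theta r\int v^\top\Gamma v\;q\,d\sigma\le m+\frac{\theta^2}{1-2\theta\bar J}.$$
Take $1/\theta=2\bar J+m^{-1/2}$. The integral is then at most $2(\bar Jm+\sqrt m)/r$. By (3) and the definition of $U$,
$$\psi^{-1}(\psi(a)+t)-a\le(1+o(1))\frac{J(a)m+\sqrt m}r+\frac{108m^2}{r^2}.$$

The left side is $J(a)t+O(t^2)$, and $J$ is bounded away from zero on $[\tau,1-\tau]$. Using $m\le2t_0r$ and $\sqrt m\le t_0m+1/t_0$, we obtain
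$$(1-O(t_0))\,rt\le(1+O(t_0)+o(1))\,\lambda+O(1/t_0),$$
with constants depending only on $\tau$. For $t_0$ small enough, this gives $\lambda\ge(1-\eta)rt-O(1/t_0)$, as required.

*Large $t$.* We show that $\sigma(U)\le e^{-(1-\eta)rt}$ for all $f$ and all $t>t_0$, once $r$ is large. Otherwise there is a sequence of counterexamples with $r\to\infty$. Since $\psi$ is bounded on $[\tau,1-\tau]$, we may assume that $t\to t_*\ge t_0$ and $a\to a_*$ along it.

Apply Lemma 4 with $\kappa=(1-\eta/2)t_*$ and $\ell=0$. For $F(\zeta)=f(\zeta/\|\zeta\|)$ it gives
$$\gamma_{h,0}F\ge\psi^{-1}(\psi(a_*)+t_*)-o(1).$$
On the other hand, $\gamma F=a$, and $d\gamma_{h,0}/d\gamma$ is nonincreasing in $|\langle h,\zeta\rangle|$. By the Neyman–Pearson lemma, $\gamma_{h,0}F$ is at most its value for the centered slab of half-width $s(a)$ normal to $h$. That is,
$$\psi(\gamma_{h,0}F)\le\psi(a)-\tfrac12\log(1-\|h\|^2)\le\psi(a_*)+\kappa+o(1).$$
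This contradicts $\kappa<t_*$. ∎

### B.2 Proof of Theorem 4

Generate $H$ by $n$ successive uniform hyperplane sections, and let $\Delta_i$ be the change in $\psi$ of the average of $f$ at step $i$. Put $p=(1-\eta)(r-n)$. Integrating Lemma 6, with $\eta/2$ in place of $\eta$, bounds the conditional mean of each $e^{p[\Delta_i]_+}$ by a constant $C'$. Thus
$$\mathbb E\exp\big(p[\psi(\sigma_Hf)-\psi(\sigma f)]_+\big)\le (C')^n.$$
The bracket is bounded, $n=o(r)$, and $\eta$ is arbitrary. So, uniformly over $f:\mathbb S^{r-1}\to[\tau,1-\tau]$,
$$\mathbb E\exp\big(r[\psi(\sigma_Hf)-\psi(\sigma f)]_+\big)\le e^{o(r)}.\tag{4}$$
For the upper bound in the theorem, apply Markov's inequality to (4) with $f=\tau+(1-2\tau)\mathbf 1_U$, and then let $\tau\to0$.

For the lower bound, take the band of measure $a$ around $u^\perp$. Its half-width is $(s(a)+o(1))/\sqrt r$. Fix $0<t<s(a)/s(b)$. For large $r$, the band has $\sigma_H$-measure at least $b$ whenever the projection of $u$ onto $H$ has norm at most $t$. This already holds after the first hyperplane section with probability $t^{r+o(r)}$, by the Beta law used in Lemma 4. Let $t\uparrow s(a)/s(b)$. ∎

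### B.3 Sections and Tails Together

Fix an interval $I=[\ell',\ell]$ with $2\le\ell'<\ell$. For a unit vector $v$, let $\gamma_v^I$ be $\gamma$ conditioned on $\langle v,\zeta\rangle\in I$. The map $v\mapsto\gamma_v^I$ is uniformly continuous in total variation, with a modulus independent of $r$, since the distance is a two-dimensional Gaussian probability.

**Lemma 7.** *Let $H$ be uniform of codimension $n$, where $1\le n=o(r)$. Uniformly over $F:\mathbb R^r\to[\tau,1-\tau]$, the variable*
$$Y(H)=\max_{v\in H^\perp,\ \|v\|=1}c_\ell\big(\gamma_v^IF,\ \sigma_HF^\circ\big)$$
*satisfies $\mathbb Ee^{rY(H)}\le e^{o(r)}$.*

*Proof.* For fixed $e,b'\in(0,1)$ we claim that, uniformly in $F$,
$$\sigma\{v:\gamma_v^IF\le e,\ \gamma_{v,0}F\ge b'\}\le \exp\big(-rc_\ell^0(e,b')+o(r)\big).\tag{5}$$
If not, Lemma 4 applies to these sets with some $\kappa<c_\ell^0(e,b')$. By bounded convergence, it gives
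$$\gamma_{h,0}F\ge b'-o(1),\qquad\mathbb E[\gamma_{h,G}F\mid G\in I]\le e+o(1).$$
For $z\in I$, the measure $\gamma_{h,z}$ is a translate of $\gamma_{h,0}$ by Mahalanobis distance
$$\frac{z\|h\|}{\sqrt{1-\|h\|^2}}\le\ell\sqrt{e^{2\kappa}-1}+o(1).$$
The Neyman–Pearson lemma then gives $\Phi^{-1}(b')-\Phi^{-1}(e)\le\ell\sqrt{e^{2\kappa}-1}$. So $c_\ell^0(e,b')\le\kappa$, a contradiction.

Apply (5) on finite grids in $[\tau,1-\tau]^2$ of arbitrarily small mesh. Also, $\gamma_{v,0}F=\sigma_{v^\perp}F^\circ+o(1)$ uniformly, because $d_{\rm TV}(\chi_{r-1},\chi_r)\to0$. By uniform continuity of $c_\ell^0$,
$$\int\exp\big(rc_\ell^0(\gamma_v^IF,\sigma_{v^\perp}F^\circ)\big)\,d\sigma(v)\le e^{o(r)}.$$

Now draw $H$, and then a uniform unit vector $v\in H^\perp$. Equivalently, $v$ is uniform and $H$ is uniform of codimension $n-1$ in $v^\perp$. Take $b'=\sigma_{v^\perp}F^\circ$ in the definition of $c_\ell$, and apply (4) inside $v^\perp$. This yields
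$$\mathbb E\exp\big(rc_\ell(\gamma_v^IF,\sigma_HF^\circ)\big)\le e^{o(r)}.$$

Given $H$ and a fixed $\delta\in(0,1)$, the vector $v$ lies within distance $\delta$ of a maximizer with probability at least $(\delta/3)^n=e^{-o(r)}$. On that event the value of $c_\ell$ is within $\omega(\delta)$ of $Y(H)$, where $\omega(\delta)\to0$ as $\delta\to0$, uniformly in $r$ and $F$. Letting $\delta\to0$ completes the proof. ∎

## Appendix C. Test Error Analysis

Write $\tilde x=\tau+(1-2\tau)x$. For two classes, the numbers $p_k=\tau+(1-2\tau)\bar b_k$ satisfy $p_1+p_2=1$. Under Condition 1, Lemma 1(a) gives $\mathbb E|\tilde b_k-p_k|\to0$.

### C.1 Proof of Theorem 1

*Lower bound.* Suppose $\operatorname{mem}\le\kappa r$, and put $e_k=\mathcal L_{\mathcal D_k}$. Apply (4) to $\tilde F_k^\circ$ and use Lemma 1(b):
$$\mathbb E\sum_k[\psi(\tilde b_k)-\psi(\tilde e_k)]_+\le\kappa+o(1).$$
Since $\psi$ is Lipschitz on $[\tau,1-\tau]$, we may replace $\tilde b_k$ by $p_k$. Lemma 2 and Jensen's inequality give $\frac12\mathbb E(\tilde e_1+\tilde e_2)\ge\alpha(\kappa)-o(1)$. Let $\tau\to0$.

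*Upper bound.* Fix $0<\kappa'<\kappa$. In Lemma 5, let $x_k$ be one normalized example of class $k$, and take $\mu_1^2=e^{2\kappa'}-1$ and $\mu_2=0$. The budget is met for large $r$.

The score $\langle w,\xi\rangle/\sqrt r$ converges in law to $e^{\kappa'}G$ on class 1 and to $G$ on class 2. Predict class 1 when its absolute value exceeds $e^{\kappa'}t$. The average error tends to $\frac12-\Phi(e^{\kappa'}t)+\Phi(t)$. Optimize over $t$ and let $\kappa'\uparrow\kappa$. ∎

### C.2 Proof of Theorem 2

Put $v_k=A_k^\top w_k/\|A_k^\top w_k\|$, so that the tail event is $\langle v_k,\zeta\rangle\ge L$. Take $x_k=A_ky_k$ from Assumption 1. Then $y_k\in H_k^\perp$. Since $\|A_k^\top A_k-I\|_{\rm op}\to0$, we also have $\|v_k-y_k\|\to0$ in probability.

*Lower bound.* Fix $I=[\ell',\ell]\subset[L,\infty)$ and put $e_k=\gamma^I_{v_k}F_k$. Apply Lemma 7 to $\tilde F_k$ and use Lemma 1(b):
$$\mathbb E\sum_kc_\ell\big(\gamma^I_{y_k/\|y_k\|}\tilde F_k,\ \tilde b_k\big)\le\kappa+o(1).$$
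By uniform continuity, $\mathbb E\sum_kc_\ell(\tilde e_k,p_k)\le\kappa+o(1)$. Lemma 3 and Jensen's inequality, followed by $\tau\to0$, give
$$\liminf\tfrac12\mathbb E(e_1+e_2)\ge\Phi(-\ell D(\kappa)).$$
For any $L=\ell_0<\dots<\ell_m$, it follows that
$$\liminf\mathcal L^*_{\mathcal T}(\kappa)\ge\sum_{j=1}^m\mathbb P[\ell_{j-1}\le G_L\le\ell_j]\,\Phi(-\ell_jD(\kappa)).$$
Refining and extending the partition gives $\mathbb E\Phi(-G_LD(\kappa))$.

*Upper bound.* Let $\mu_1,\mu_2$ attain (1) at some $\kappa'<\kappa$, and use Lemma 5. On the two tails, the score $\langle w,\xi\rangle/\sqrt r$ converges in law to $\mu_1G_L+G$ and $-\mu_2G_L+G$ respectively, with independent summands.

Predict class 1 when the score exceeds $(\mu_1-\mu_2)L/2$. Since $G_L\ge L$, both limiting errors are at most $\Phi(-LD(\kappa'))$. If $\kappa'\le\log2$, then $\mu_1=\mu_2$ and both equal $\mathbb E\Phi(-G_LD(\kappa'))$. Let $\kappa'\uparrow\kappa$. ∎

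### C.3 Proof of Theorem 3

*Lower bound.* We use the Busemann–Straus–Grinberg inequality in the following form. For $f:\mathbb S^{r-1}\to[0,1]$ and a uniform subspace $H$ of dimension $1\le m<r$,
$$\mathbb E(\sigma_Hf)^r\le(\sigma f)^m.\tag{6}$$
This follows from Theorem 1.2 of Dann, Paouris and Pivovarov (2015), applied to $f(x/\|x\|)\mathbf 1[\|x\|\le1]$.

For each class with $m_k=r-n_k\ge1$, put $e_k=\mathcal L_{\mathcal D_k}$ and
$$Y_k(M,A,H)=\mathbf 1\big[\sigma_HF_k^\circ\ge\tfrac14\big]\Big(m_k\log\frac1\beta-\frac{m_ke_k}\beta-r\log4\Big).$$
By (6), the event has probability at most $4^re_k^{m_k}$ for uniform $H$. Since $xe^{-x}\le1$, it follows that $\mathbb E_He^{Y_k}\le2$. Lemma 1(b) and $\mathbb Ee_k\le\beta$ give
$$\operatorname{mem}\ge\sum_km_k\,\mathbb P[b_k\ge\tfrac14]\log\tfrac1\beta-3Kr.$$

Let $\pi_k=\mathbb P[\bar b_k<\frac12]$. At most one class has $\bar b_k<\frac12$, so $\sum_k\pi_k\le1$. By Lemma 1(a) and Chebyshev's inequality, $\mathbb P[b_k<\frac14]\le\pi_k+4/m_k$. Therefore
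$$\sum_km_k\,\mathbb P[b_k\ge\tfrac14]\ge\sum_km_k-\max_km_k-4K=N-4K.$$

*Upper bound.* We build a test for each class $k\ge2$. The model predicts the first class whose test accepts, and class 1 if none does. Let $\Pi_k$ be the projection onto the span of $X_k$.

If $n_k\ge r$, store $\Pi_k$ and test whether $\Pi_k\xi=\xi$. Almost surely this test is correct and $\Pi_k$ is a function of $A$, so it costs no memorization.

If $n_k<r$, store
$$z_k=\sqrt{r/n_k}\,\Pi_kg'_k+\nu g_k,$$
where $g_k,g_k'$ are independent standard Gaussian vectors. Accept when $|\langle z_k,\xi\rangle|\ge\theta\sqrt r$. Given $(A,S)$, the vector $z_k$ is Gaussian. Given only $A$, its first summand has second moment matrix of rank at most $r$ and trace $r$. The Gaussian maximum entropy bound gives
$$I(z_k;S\mid A)\le\frac r2\log(1+\nu^{-2})-\frac{n_k}2\log\Big(1+\frac r{n_k\nu^2}\Big)\le\frac{r-n_k}2\log(1+\nu^{-2}).$$
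The classes are independent given $A$, so $\operatorname{mem}\le\frac N2\log(1+\nu^{-2})$.

Let $d\to\infty$ with everything else fixed, so that $A_j^\top A_k\to\mathbf 1[j=k]\,I$. On any other class, $|\langle z_k,\xi\rangle|/\sqrt r$ converges in law to $\nu|G|\chi_r/\sqrt r$. On class $k$, its limit stochastically dominates $|G|\chi_{n_k}/\sqrt{n_k}$. For every $m\ge1$,
$$\mathbb P\Big[\frac{|G|\chi_m}{\sqrt m}\ge y\Big]\le3e^{-y/2},\qquad\mathbb P\Big[\frac{|G|\chi_m}{\sqrt m}\le\theta\Big]\le2\theta\Big(1+\log\frac1{2\theta}\Big)\quad(\theta\le\tfrac12).$$
The first bound follows from $\mathbb Ee^{G\chi_m/(2\sqrt m)}=(1-\frac1{4m})^{-m/2}\le\frac32$. The second holds because $|G|$ and $2\chi_m/\sqrt m$ each stochastically dominate a uniform variable on $[0,1]$.

Take $\theta=c\beta/\log(1/\beta)$ for a small absolute constant $c$, and $\nu=\theta/(2\log(6K/\beta))$. By a union bound, each class has error below $\beta$ for large $d$. Substituting $\nu$ gives the stated bound on memorization. ∎

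### C.4 Proof of Corollary 1

Let $M$ consist of the initialization, the batch indices and all iterates, which can only increase memorization. The examples are independent given $A$, so
$$I(M;S\mid A)\le\sum_iI(M;\xi_i\mid\xi_{-i},A).$$
The $i$-th term is at most the expected Kullback–Leibler divergence from the run in which the gradient of example $i$ is replaced by zero. By the chain rule, each batch containing $i$ contributes at most $C_0^2/(2B^2\sigma_n^2)$ to this divergence, and the other batches contribute nothing. There are $TB$ pairs of a batch and one of its members, which gives the bound. ∎
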